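# Path-complete positivity of switching systems: certificates with guaranteed ratio and running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forni, Jungers and Sepulchre gave a finite-time test for a common $\gamma$-contracting cone, valid for nonsingular matrices without a common invariant subspace. We remove both assumptions, extend the test to rational systems constrained by a strongly connected automaton, and bound its cost. Our algorithm either certifies that the automaton carries no $\gamma$-contracting family of cones, or returns a $(1+\varepsilon)\gamma$-contracting family on a refinement of the automaton, together with a contracting family on the automaton itself. In fixed dimension, the running time is polynomial in the input size, $1/\varepsilon$ and $1/(1-\gamma)$. In arbitrary dimension, it is polynomial when $\gamma$, $\varepsilon$ and the out-degree of the automaton are fixed. For systems that have a contracting family, we also identify the infimum of the ratios over all automata as a joint projective radius.

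## 1. Introduction

A stable linear system contracts a ball, and a strictly positive one contracts a cone. Forni, Jungers and Sepulchre (2017) used this parallel to carry the path-complete Lyapunov functions of Ahmadi et al. (2014) over to positivity. They attach a cone to each state of an automaton that generates the switching signals, and require each transition to map one cone into the interior of the next. The Hilbert metrics then contract by a ratio $\gamma<1$, so trajectories in the cones forget their initial direction.

Finding such cones is difficult. The existence of a common invariant cone is undecidable (Protasov, 2010). Forni et al. showed that prescribing the ratio $\gamma$ leads to a test that terminates. Their theorem concerns a single cone, and it assumes nonsingular matrices without a common invariant subspace. Its proof shows that the returned cone is contracting, but bounds neither its ratio nor the number of steps. They left open the extension to path-complete positivity and the definition of a joint projective radius.

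Later work includes the cone-finding procedure of Kousoulidis and Forni (2019), and the algorithms of Mejstrik and Protasov (2025), which detect the absence of an invariant cone for irreducible sets and usually find one when it exists. Berger, Forni and Jungers (2018) and Berger and Jungers (2019, 2021) developed a theory of quadratic cones on automata, with converse theorems. To our knowledge, none of these methods comes with a polynomial bound on the time needed to find a certificate whenever $\gamma$-contracting cones of arbitrary shape exist.

Our main result, Theorem 11, provides such a bound for all rational matrices and all strongly connected automata. The bound is polynomial in two regimes:

- in fixed dimension, as a function of the input size, $1/\varepsilon$ and $1/(1-\gamma)$;
- in arbitrary dimension, for fixed $\gamma$, $\varepsilon$ and out-degree.

The ratio $(1+\varepsilon)\gamma$ is attained on a refinement of the automaton, which generates the same switching signals. On the original automaton, the algorithm loses at most a constant factor in projective diameter, for a suitable $\varepsilon$. There we reach the ratio $(1+\varepsilon)\gamma$ only in finite time, without a polynomial bound (Proposition 13).

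The idea is to let the automaton remember the approximate direction of the trajectory. Near a known direction, contraction of a cone reduces to contraction of a norm. The main point is that a small set of such directions can be computed that is accurate in the Hilbert metrics of cones we do not know.

Section 2 collects facts on cones, and Section 3 introduces refinements. Section 4 determines the best asymptotic ratio. Section 5 presents the algorithm and its limits.

## 2. Cones versus norms

Throughout, $n\ge2$, and a cone in $\mathbb R^n$ is closed, convex, pointed and solid. A cone $K$ defines the order $x\le y\iff y-x\in K$. For $x,y\in\operatorname{int}K$ and $z\in\mathbb R^n$, put
$$M(z|x)=\inf\{a:z\le ax\},\qquad m(z|x)=\sup\{a:ax\le z\},$$
$$\operatorname{osc}_x(z)=M(z|x)-m(z|x),\qquad d_K(x,y)=\log\frac{M(y|x)}{m(y|x)} .$$
The oscillation $\operatorname{osc}_x$ is a seminorm with kernel $\mathbb Rx$, and $d_K$ is the Hilbert metric. We write $|\cdot|$ for the Euclidean norm and its operator norm.

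**Theorem 1** (Birkhoff–Hopf; see Eveson and Nussbaum, 1995). *Suppose that $A(K\setminus\{0\})\subseteq\operatorname{int}K'$, and let $\Delta<\infty$ be the $d_{K'}$-diameter of this image. Then $\tanh(\Delta/4)$ is the least constant $\gamma$ in each of the inequalities*
$$d_{K'}(Ax,Ay)\le\gamma\,d_K(x,y),\qquad \operatorname{osc}_{Ax}(Az)\le\gamma\operatorname{osc}_x(z),$$
*where $x,y\in\operatorname{int}K$ and $z\in\mathbb R^n$.*

When the inclusion and these inequalities hold, we say that $A$ maps $K$ into $K'$ *with ratio* $\gamma$. Given the inclusion, this is equivalent to $\Delta\le\log\rho(\gamma)$, where
$$\rho(\gamma)=\Big(\frac{1+\gamma}{1-\gamma}\Big)^2=1+\frac{4\gamma}{(1-\gamma)^2}.$$
We abbreviate $\rho=\rho(\gamma)$.

For $o\in\operatorname{int}K$, let $\|\cdot\|_o$ be the norm with unit ball $\{z:-o\le z\le o\}$. The associated norm on $\Lambda^2\mathbb R^n$ has as unit ball the convex hull of the $z_1\wedge z_2$ with $\|z_1\|_o,\|z_2\|_o\le1$.

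**Lemma 2.**

*(a) Let the linear form $w$ be positive on $K\setminus\{0\}$. Let $x,y\in\operatorname{int}K$ satisfy $w(x)=w(y)=1$ and $d_K(x,y)\le\log(1+a)$. Then $y\le(1+a)x$, $\operatorname{osc}_x(y-x)\le a$, and*
$$\operatorname{osc}_x(z)\le(1+2a)\operatorname{osc}_y(z)\qquad(z\in\ker w).$$

*(b) Let $A$ map $K$ into $K'$ with ratio $\gamma<1$. In the norms given by $o\in\operatorname{int}K$ and $o'\in\operatorname{int}K'$,*
$$\|\Lambda^2A\|\le3\gamma\,\|Ao\|_{o'}^2 .$$

*Proof.* (a) We have $m(y|x)\le1\le M(y|x)\le(1+a)m(y|x)$, which gives the first two claims. For the third, let $c=m(z|y)$ and $\omega=\operatorname{osc}_y(z)$. Since $w(z)=0$, we have $|c|\le\omega$. Also $0\le z-cy\le\omega y\le(1+a)\omega x$. Hence $\operatorname{osc}_x(z)\le(1+a)\omega+|c|a$.

(b) If $\|z\|_o\le1$, then $\pm Az\le Ao$ and $\operatorname{osc}_{Ao}(Az)\le2\gamma$. Thus $Az=cAo+z'$ with $|c|\le1$ and $\pm z'\le\gamma Ao$. Expanding $Az_1\wedge Az_2$ gives the bound $(2\gamma+\gamma^2)\|Ao\|_{o'}^2$. $\square$

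Conversely, norms produce cones. Given $x$ with $w(x)=1$, a norm on $\ker w$ and $r>0$, let
$$C(x,r)=\{ax+z:\ z\in\ker w,\ \|z\|\le ra\}.$$
In the order of this cone,
$$\|z\|\le\mu r\quad\Longrightarrow\quad(1-\mu)x\le x+z\le(1+\mu)x.\tag{1}$$
In particular, for $\delta<1$ the set $\{x+z:\|z\|\le\delta r\}$ has diameter at most $\log\rho(\delta)$ in $C(x,r)$.

## 3. Path-contraction and refinement

### 3.1 Constrained switching systems

An automaton $\mathcal G=(Q,E)$ is a finite directed graph whose transitions $e:i\to j$ are labeled by modes of the system $x^+=A_\sigma x$. We write $A_e$ for the matrix of $e$, and $A_p=A_{e_N}\cdots A_{e_1}$ for a path $p=e_1\dots e_N$. The admissible switching sequences are the labels of paths.

The given automaton is always assumed strongly connected, with $E\ne\emptyset$. Its largest out-degree is denoted by $\nu$. Arbitrary switching among $\nu$ matrices is the case of one state with $\nu$ loops.

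**Definition 3.** A family of cones $(K_q)_{q\in Q}$ is *$\gamma$-contracting* if $A_e$ maps $K_i$ into $K_j$ with ratio $\gamma$ for every $e:i\to j$. It is *contracting* if this holds for some $\gamma<1$.

By Theorem 1, the existence of a contracting family is the strict path-complete positivity of Forni et al.

### 3.2 Reference directions

Fix a state $q_0$ and a closed path at $q_0$ of length between $1$ and $|Q|$, with product $B$. Suppose that $(K_q)$ is contracting. By the Perron–Frobenius theorem for cones (Vandergraft, 1968), the spectral radius $\lambda$ of $B$ is a simple eigenvalue. It has a right eigenvector in $\operatorname{int}K_{q_0}$ and a left eigenvector that is positive on $K_{q_0}\setminus\{0\}$.

Choose any right and left eigenvectors $u,w$ for $\lambda$ with $w(u)>0$. They have these properties for $(K_q)$ or for $(-K_q)$, and we always orient the family so that the former holds.

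Put $u_q=A_pu$ for a shortest path $p$ from $q_0$ to $q$, and $w_q=wA_{p'}$ for a shortest path $p'$ from $q$ to $q_0$. Rescale by positive factors so that $w_q(u_q)=1$. These data do not depend on the cones, yet $u_q\in\operatorname{int}K_q$ and $w_q>0$ on $K_q\setminus\{0\}$. We omit the index of $w$ when the state is clear.

Define
$$F_p(x)=\frac{A_px}{w(A_px)},\qquad \Omega_q=\operatorname{conv}\{F_p(u_i):\ i\in Q,\ p\text{ a path from }i\text{ to }q\},$$
where the empty path is allowed. For $e:i\to j$, put $v_e=F_e(u_i)$. The set $F_e(\Omega_i)$ is convex and contained in $\Omega_j$. Each $\Omega_q$ has compact closure in $\operatorname{int}K_q$, because it lies in the convex hull of $u_q$ and the compact sets $F_e(K_i\setminus\{0\})$ with $e:i\to q$.

If the family is $\gamma$-contracting, Lemma 2(a) gives
$$F_e(x)\le\rho\,F_e(y)\qquad(x,y\in K_i\setminus\{0\}).\tag{2}$$
This is the inequality behind the inflation step of Forni et al.

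### 3.3 Refinements and nets

In a *refinement* of $\mathcal G$, each state $s$ lies over a state of $\mathcal G$, and every state of $\mathcal G$ is covered. For each $s$ over $i$ and each $e:i\to j$, exactly one transition $t:s\to s'$ lies over $e$. It has the label of $e$, and $s'$ lies over $j$. There are no other transitions. A refinement therefore has the same admissible sequences and the same out-degrees as $\mathcal G$.

**Definition 4.** A *net* is a finite refinement with points $x_s$ such that $w(x_s)=1$ and $c_t:=w(A_ex_s)>0$ for each $t:s\to s'$ over $e$. It is *$\eta$-accurate* for a $\gamma$-contracting family if, for each such $t$ over $e:i\to j$,
$$x_s\in\Omega_i,\qquad x_{s'}\in F_e(\Omega_i),\qquad d_{K_j}(F_e(x_s),x_{s'})\le\log(1+\gamma\eta).$$

For $0<\eta\le1$, set
$$h=\eta(1-\gamma)^2/8,\qquad\text{so that}\qquad 2h(\rho-1)=\gamma\eta.\tag{3}$$

A first accurate net comes from the De Bruijn construction. Let $k$ be the least integer with $\gamma^{k-1}\le h$. The states of the *word net* are the paths $p=e_1\dots e_k$, each lying over its endpoint. We set $x_p=F_p(u_i)$, where $i$ is the initial state of $p$. The transition over $e$ leads to $p'=e_2\dots e_ke$. Both $F_e(x_p)$ and $x_{p'}$ are images under $F_{p'}$, so their distance is at most
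$$\gamma^{k-1}\log\rho\le h(\rho-1)=\gamma\eta/2\le\log(1+\gamma\eta).$$
Thus the word net is $\eta$-accurate for every $\gamma$-contracting family.

In any net, for $t:s\to s'$ over $e$ and $z\in\ker w$, define
$$\xi_t=F_e(x_s)-x_{s'},\qquad\kappa_t(z)=\frac{w(A_ez)}{c_t},\qquad D_tz=\frac{A_ez}{c_t}-\kappa_t(z)F_e(x_s).$$
Then $\xi_t$ and $D_tz$ lie in $\ker w$, and $D_t$ is the derivative of $F_e$ at $x_s$.

**Lemma 5.** *Suppose that the states of a net carry norms on $\ker w$ such that, for all $t:s\to s'$,*
$$\|D_tz\|_{s'}\le a\|z\|_s,\qquad|\kappa_t(z)|\le b\|z\|_s,\qquad\|\xi_t\|_{s'}\le c.$$
*If $br<1$, $\delta<1$ and $c+ar/(1-br)\le\delta r$, then the cones $C(x_s,r)$ form a $\delta$-contracting family.*

*Proof.* For $\|z\|_s\le r$, we have $w(A_e(x_s+z))=c_t(1+\kappa_t(z))>0$ and
$$F_e(x_s+z)=x_{s'}+\xi_t+\frac{D_tz}{1+\kappa_t(z)}.$$
This point is within $\delta r$ of $x_{s'}$, and (1) applies. $\square$

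## 4. The asymptotic rate of path-positive systems

The ratio of a family depends on the cones and on the automaton. To obtain a quantity that depends only on the system, define the *joint projective radius*
$$\hat\gamma=\limsup_{N\to\infty}\ \max_{|p|=N}\Big(\frac{|\Lambda^2A_p|}{|A_p|^2}\Big)^{1/N}.$$
The quotient is the ratio of the second singular value of $A_p$ to the first. For invertible matrices, Bochi and Gourmelon (2009) showed that its uniform exponential decay characterizes domination. The next theorem is a quantitative relative of their adapted metrics and of the converse theorems of Berger and Jungers. It shows that Hilbert metrics suffice to approach the exact rate.

**Theorem 6.** *Suppose that the strongly connected automaton $\mathcal G$ carries a contracting family. Then $\hat\gamma$ is the infimum of the $\delta$ for which some finite automaton with the same admissible sequences carries a $\delta$-contracting family. Every $\delta\in(\hat\gamma,1)$ is achieved by polyhedral cones on a refinement of $\mathcal G$.*

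*Proof.* For a $\delta$-contracting family on any such automaton, Lemma 2(b) gives $|\Lambda^2A_p|\le C\delta^{|p|}|A_p|^2$. Hence $\hat\gamma\le\delta$.

Conversely, fix a $\gamma$-contracting family on $\mathcal G$, and let $\hat\gamma<a<\delta<1$. The letter $C$ denotes constants independent of $p$, $x$ and $\eta$.

There is $r_0>0$ such that $x\pm z\in K_i$ for all $x\in\Omega_i$ and $|z|\le r_0$. Since $|y|\le Cw(y)$ on each cone, applying $A_p$ to $x\pm z$ gives
$$C^{-1}|A_p|\le w(A_px)\le C|A_p|\qquad(x\in\Omega_i).\tag{4}$$
The derivative of $F_p$ at $x$ sends $z$ to
$$\frac{w(A_px)A_pz-w(A_pz)A_px}{w(A_px)^2}.$$
The numerator is the contraction of $A_px\wedge A_pz$ with $w$. By (4), the derivative has norm at most $C|\Lambda^2A_p|/|A_p|^2$. We can therefore fix $\ell$ such that its norm, induced by $|\cdot|_\infty$, is at most $a^\ell/2$ whenever $|p|=\ell$ and $x\in\Omega_i$.

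In the $\eta$-accurate word net, $|\xi_t|\le C\eta$. A path of length $\ell$ in the net thus stays within $C\eta$ of a true orbit. By uniform continuity, for small $\eta$ the product $D_p$ of the maps $D_t$ along any such path has norm at most $a^\ell$. Define polyhedral norms by
$$\|z\|_s=\max\{a^{-|p|}|D_pz|_\infty:\ p\text{ starts at }s,\ 0\le|p|<\ell\}.$$
They satisfy $\|D_tz\|_{s'}\le a\|z\|_s$ and $|z|_\infty\le\|z\|_s\le C|z|_\infty$. So the hypotheses of Lemma 5 hold with $b=C$ and $c=C\eta$, once we choose first $r$ and then $\eta$ small enough. $\square$

## 5. Algorithms for certifying path-positivity

From now on, the matrices and the numbers $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$ are rational. Let $L$ be the bit size of these data together with $\mathcal G$.

We compute exactly in the field $\mathbb Q(\lambda)$, which has degree at most $n$, and outputs have coefficients in this field. We use the following standard facts (see Basu, Pollack and Roy, 2006). Linear algebra, sign determination and rounding in $\mathbb Q(\lambda)$ take polynomial time. A nonzero element of size $\operatorname{poly}(L)$ has modulus between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. All polynomials denoted by $\operatorname{poly}$ are universal and effective.

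### 5.1 Preliminary test

Let $\lambda$ be the largest real eigenvalue of $B$, and compute $u_q$ and $w_q$. Answer NO if $\lambda$ does not exist, is not positive or is not simple. Here and in all later steps, also answer NO if a normalizing factor $w_q(u_q)$ or $w(A_ex)$ is not positive. If a contracting family exists, all points to which we apply the maps $F_e$ lie in its cones, so these answers are correct.

### 5.2 Inner bound

The sets $\Omega_q$ lie inside every oriented contracting family. For reducible systems, such cones can be arbitrarily thin or wide, so they do not directly bound the size of $\Omega_q$. We use the following lemma instead. It is a version for a single sequence of Theorem 2.1 of Colbrook and Stepaniants (2026), and its proof is their argument of capping the gaps in a diagonal scaling.

**Lemma 7.** *Let $X_1,\dots,X_N\in\mathbb R^{d\times d}$ and $\Gamma\ge1$, with all $|X_k|\le\Gamma$. Suppose that all consecutive products $X_l\cdots X_k$ have norm at most $\Gamma$ in some induced norm. Then*
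$$|X_N\cdots X_1|\le3(3d^3\Gamma^2N)^d.$$

*Proof.* We use the following perturbation estimate twice. Suppose that the consecutive products of $N$ matrices are bounded by $C\ge1$, and that each factor is changed by at most $\theta\le1/(CN)$. By expansion, the new consecutive products are bounded by $C(1+C\theta)^N\le3C$.

By John's theorem and an orthogonal change of basis, there is $S=\operatorname{diag}(s_1,\dots,s_d)$, with $s_1\ge\dots\ge s_d>0$, such that the consecutive products of the $SX_kS^{-1}$ have Euclidean norm at most $d\Gamma$. Put $G=3d^3\Gamma^2N$, and define a positive diagonal matrix $T$ by $t_a/t_{a+1}=\min(s_a/s_{a+1},G)$. Cut the indices into blocks wherever $s_a/s_{a+1}>G$.

Write $X_k=Y_k+Z_k$, with $Y_k$ block upper triangular and $Z_k$ strictly block lower triangular. Then
$$|SZ_kS^{-1}|\le d\Gamma/G,\qquad|TZ_kT^{-1}|\le d\Gamma/G.$$
So the consecutive products of the $SY_kS^{-1}$ are bounded by $3d\Gamma$.

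For a block upper triangular $Y$, each entry of $TYT^{-1}$ is at most the corresponding entry of $SYS^{-1}$ in modulus. The consecutive products of the $TY_kT^{-1}$ are therefore bounded by $3d^2\Gamma$, and those of the $TX_kT^{-1}$ by $9d^2\Gamma$. Finally, $|T||T^{-1}|\le G^{d-1}$. $\square$

**Proposition 8.** *If $\mathcal G$ carries a $\gamma$-contracting family, then $|x|\le R:=2^{\operatorname{poly}(L)}$ on every $\Omega_q$.*

*Proof.* Put $o_q=u_q+\sum_{e:i\to q}v_e$. A point $x\in\Omega_i$ is a convex combination of $u_i$ and of points $F_{e'}(y)$ with $e'$ entering $i$. By (2), the latter lie between $v_{e'}/\rho$ and $\rho v_{e'}$. Hence $x\le\rho o_i$, and for each $e$ leaving $i$,
$$w(A_ex)\ge\min\Big\{w(A_eu_i),\ \min_{e'}w(A_ev_{e'})/\rho\Big\}\ge2^{-\operatorname{poly}(L)}.\tag{5}$$
By (2) and (5), $A_eo_i\le R_0A_ex$ with $R_0=2^{\operatorname{poly}(L)}$. For every nonempty path $p$ from $i$ to $j$, it follows that
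$$A_po_i\le R_0A_px\le\rho R_0\,w(A_px)\,o_j.$$
In the norms given by the vectors $o_q$, Lemma 2(b) now yields
$$\|\Lambda^2A_p\|\le3(\rho R_0)^2\gamma^{|p|}w(A_px)^2\qquad(x\in\Omega_i).\tag{6}$$

Fix $p=e_1\dots e_N$ and $x_0\in\Omega_i$, and put $x_k=F_{e_k}(x_{k-1})$. Regard
$$X_k=\frac{\Lambda^2A_{e_k}}{\gamma\,w(A_{e_k}x_{k-1})^2}$$
as a block matrix on $\bigoplus_q\Lambda^2\mathbb R^n$, a space of dimension $d\le|Q|n^2$. By (5) and (6), Lemma 7 applies with $\Gamma=2^{\operatorname{poly}(L)}$, using the maximum of the norms on the summands. Therefore
$$|\Lambda^2A_p|\le2^{\operatorname{poly}(L)}N^d\gamma^N\,w(A_px_0)^2\qquad(x_0\in\Omega_i).$$
Take the geometric mean of these bounds for two points $x,y\in\Omega_i$. Since $|a-b|\le|w||a\wedge b|$ when $w(a)=w(b)=1$, we get
$$|F_p(x)-F_p(y)|\le2^{\operatorname{poly}(L)}(N+1)^d\gamma^N|x\wedge y|.$$
This also holds for $N=0$.

Take $x=v_e$ and $y=u_i$, where $e$ enters $i$. The inequality then bounds the change in a generator of $\Omega_j$ when $e$ is prepended to its path. Summing these changes proves the claim, because
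$$\sum_{N\ge0}(N+1)^d\gamma^N\le\frac{d!}{(1-\gamma)^{d+1}}\le2^{\operatorname{poly}(L)}.\qquad\square$$

The size of the word net can be exponential in $1/(1-\gamma)$. In fixed dimension, we can do better by laying a grid on a simplex that adapts to the shape of $F_e(\Omega_i)$. The vertex exchange below is the one used for barycentric spanners by Awerbuch and Kleinberg (2008).

**Proposition 9.** *Let $\eta\in(0,1]$ be rational of size $\operatorname{poly}(L)$, and let $h$ be as in (3). In time $L^{O(1)}(n/h)^{O(n)}$, one can either certify that $\mathcal G$ carries no $\gamma$-contracting family, or compute a net with at most $|Q|+|E|(4n/h+1)^{n-1}$ states that is $\eta$-accurate for every such family.*

*Proof. Initialization.* We first compute bases of the spaces $\operatorname{span}\Omega_q$. Start from the vectors $u_q$, apply the maps $F_e$ to retained vectors, and retain an image whenever it enlarges the span at its state. At most $n|Q|$ vectors are retained, and each has the form $F_p(u_i)$ with $|p|\le n|Q|$.

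For each $e:i\to j$, choose a maximal independent set $b_0,\dots,b_d$ among the images of the basis at $i$. These points are the vertices of a simplex $\Sigma_e\subseteq F_e(\Omega_i)$, of dimension $d\le n-1$, with the same affine hull as $F_e(\Omega_i)$.

*Rounding.* For $y=b_0+\sum_{l\ge1}y_l(b_l-b_0)$, let $[y]$ be the point whose $l$-th coordinate is $(1-h)y_l$, rounded up to a multiple of $h/n$. Then
$$[y]=(1-h)y+hb\quad\text{for some }b\in\Sigma_e,\tag{7}$$
because the coordinates of $b$ lie in $[0,1/n)$.

*Exploration.* Start with one state for each point $u_q$. From a state $s$ over $i$, and for each $e:i\to j$, create a transition to the state $(e,[F_e(x_s)])$, whose point is $[F_e(x_s)]$. Continue until no new state appears, subject to two rules.

1. If any point produced, including an initial vertex, has norm greater than $R$, answer NO.
2. If a rounded point has a coordinate of modulus greater than $2$, say the $l$-th, replace the vertex $b_l$ of $\Sigma_e$ by this point and restart the exploration.

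*Cost.* Between restarts, all coordinates are multiples of $h/n$ in $[-2,2]$, which gives the bound on the number of states. Each replacement at least doubles the $d$-dimensional volume of a simplex. That volume starts above $2^{-\operatorname{poly}(L)}$ and stays below $(2R)^n$, so there are $\operatorname{poly}(L)$ restarts. A replacement is an affine change of coordinates with rational coefficients of size $\operatorname{poly}(L)$. All points therefore keep size $\operatorname{poly}(L)$.

*Accuracy.* Suppose that a $\gamma$-contracting family exists. By (7) and convexity, every vertex and rounded point associated with $e$ lies in $F_e(\Omega_i)$. By Proposition 8, the algorithm never answers NO. For $y=F_e(x_s)$, Lemma 2(a) gives $\operatorname{osc}_y(b)\le\rho-1$. Hence
$$e^{d_{K_j}(y,[y])}=\frac{1-h+hM(b|y)}{1-h+hm(b|y)}\le1+2h(\rho-1)=1+\gamma\eta.\qquad\square$$

### 5.3 Computing the norms

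A *norm problem* consists of a graph of out-degree at most $\nu$, with a coordinate space of dimension at most $n$ and a finite list of vectors at each state. Each transition $t:s\to s'$ carries a linear map $X_t$ and a linear form $\kappa_t$ on the space at $s$. The problem is *feasible* if there are norms for which all the maps, forms and listed vectors have norm at most $1$.

The next lemma adapts two known methods for the joint spectral radius: approximation by polytopes (Protasov, 1996), and sums of even powers (Blondel and Nesterov, 2005; Parrilo and Jadbabaie, 2008). For norms on automata, see Philippe et al. (2016).

**Lemma 10.** *Let $r\in(0,1/10]$ be rational, and consider a norm problem over $\mathbb Q(\lambda)$. Let $S$ be the total size, including $r$ and the field. One can either certify that the problem is infeasible, or find norms such that $\|X_t\|\le1+r$ and all forms and listed vectors have norm at most $2$. This can be done*

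*(a) with polyhedral norms, in time $S^{O(1)}r^{-O(n)}$;*

*(b) with norms whose $g$-th powers are polynomials, in time $(Sn^g)^{O(1)}$, where $g=O(r^{-1}\log2\nu)$.*

*Proof.* (a) Add a state with space $\mathbb R$. Treat the listed vectors as maps from this state, and the forms as maps to it. It suffices to make all maps $(1+r)$-Lipschitz, since we can then rescale all norms together so that the norm on $\mathbb R$ is the absolute value.

Put $\beta=1+r/8$ and $\theta=1-1/\beta$. Let $U_s$ be the convex hull of the images of the unit cubes under all products of the maps $X_t/\beta$ along paths ending at $s$, including the empty path. These sets are symmetric, contain the unit cubes, and satisfy $X_tU_s\subseteq\beta U_{s'}$. If the problem is feasible, Lemma 7, applied on the direct sum of the spaces, bounds them by a computable radius $R'=2^{\operatorname{poly}(S)}$.

Initialize each polytope $P_s$ as the unit cube, with its vertices as generators. Process each pair of a generator $z$ of $P_s$ and a transition $t:s\to s'$ once:

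- Round the coordinates of $X_tz/\beta^2$ to multiples of $\theta$, obtaining $z'$.
- If $|z'|>R'$, report infeasibility.
- If $z'\notin\beta P_{s'}$, add $\pm z'$ to the generators of $P_{s'}$. This test is a rational linear program.

By induction, $z'\in U_{s'}/\beta+\theta U_{s'}=U_{s'}$, so a report of infeasibility is correct. On termination,
$$X_tP_s\subseteq\beta^2(\beta+\theta)P_{s'}\subseteq\beta^4P_{s'}\subseteq(1+r)P_{s'}.$$

To count the steps, suppose that $z'$ is added to $P$. Some linear form $f$ satisfies $|f|\le1$ on $P$ and $f(z')>\beta$. With $\tau=(\beta-1)/(\beta+1)$, the set $(1-\tau)z'+\tau P$ lies in the new polytope and in $\{f>1\}$. The volume thus grows by a factor of at least $1+\tau^n$. So each state receives $O(\tau^{-n}n\log 2R')$ new generators.

(b) Let $g$ be the least even integer with $(1+r)^g\ge2\nu$. On tuples of homogeneous polynomials of degree $g$, define the linear operator
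$$(\mathcal LP)_s(z)=(1+r)^{-g}\sum_{t:s\to s'}P_{s'}(X_tz).$$
It acts on a space of dimension at most $Sn^g$. If the problem is feasible, then $\|\mathcal L\|\le1/2$ for the supremum norm over the unit balls.

Test whether $\mathcal L$ has spectral radius less than $1$. This holds exactly when $Y-\mathcal L^TY\mathcal L=I$ has a unique solution and that solution is positive definite. If the test fails, report infeasibility. Otherwise solve
$$P_s=\sum_{t\text{ leaving }s}\kappa_t^{\,g}+(\mathcal LP)_s,\qquad P'_s=|\cdot|^g+(\mathcal LP')_s.$$
Feasibility implies $P_s(\xi)\le2\nu$ for each listed vector $\xi$, and we report infeasibility if this fails. Choose $\tau>0$ so that also $\tau P'_s(\xi)\le2\nu$ for these vectors, and put $\|z\|_s=(P_s(z)+\tau P'_s(z))^{1/g}$.

By the Neumann series, this is an $\ell^g$-sum of seminorms, one of which is a norm. It is therefore a norm. The defining equations give $\|X_t\|\le1+r$ and $\|\kappa_t\|\le1$. Finally, $\|\xi\|^g\le4\nu\le(1+r)^{2g}\le2^g$. $\square$

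### 5.4 Algorithm with guaranteed ratio and running time

**Algorithm 1.** Set $r=\varepsilon/10$ and $\eta=r^2/2$.

1. Run the preliminary test.
2. Build a net with parameter $\eta$. Version (a) uses Proposition 9, and version (b) uses the word net.
3. On the spaces $\ker w$, form the norm problem with maps $X_t=D_t/(\gamma(1+2\eta))$ and forms $\kappa_t$. At a state $s'$, list the following vectors:
   - $\xi_t/(\gamma\eta)$, for each $t$ entering $s'$;
   - $(x_{s''}-x_{s'})/(\rho-1)$, whenever $s'$ and $s''$ are entered by transitions over the same $e$.
4. Apply the corresponding version of Lemma 10. If it reports infeasibility, answer NO.
5. Return the cones $C_s=C(x_s,r)$ and the sums $K'_q=\sum_{s\text{ over }q}C_s$.

**Theorem 11.** *Consider arbitrary rational $n\times n$ matrices on a strongly connected automaton $\mathcal G$ of out-degree at most $\nu$. Let $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$ be rational, with $\delta=(1+\varepsilon)\gamma<1$. If Algorithm 1 answers NO, then $\mathcal G$ carries no $\gamma$-contracting family. Otherwise:*

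*(i) the cones $C_s$ form a $\delta$-contracting family on a refinement of $\mathcal G$;*

*(ii) the cones $K'_q$ form a contracting family on $\mathcal G$, in which every transition has projective diameter at most*
$$\log\rho(\delta)+2\log\Big(1+\frac{80\gamma}{\varepsilon(1-\gamma)^2}\Big).\tag{8}$$

*Version (a) returns polyhedral cones and runs in time*
$$L^{O(1)}\Big(\frac{n}{\varepsilon(1-\gamma)}\Big)^{O(n)}.$$
*Version (b) returns cones $C_s$ each defined by one linear and one polynomial inequality. It runs in time $L^{c\log2\nu}$, where $c$ depends only on $\gamma$ and $\varepsilon$.*

*Proof. The answer NO is correct.* Suppose that a $\gamma$-contracting family exists. Then Steps 1 and 2 succeed, and the net is $\eta$-accurate. We show that the norms $\operatorname{osc}_{x_s}$ on $\ker w$ make the norm problem feasible.

Let $t:s\to s'$ lie over $e$, and put $y=F_e(x_s)$. By Lemma 2(a) and Theorem 1,
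$$\operatorname{osc}_{x_{s'}}(D_tz)\le(1+2\eta)\operatorname{osc}_y(D_tz)=(1+2\eta)\operatorname{osc}_{A_ex_s}(A_ez)\le\gamma(1+2\eta)\operatorname{osc}_{x_s}(z).$$
For $z\in\ker w$, both $0$ and $\kappa_t(z)$ lie between $m(z|x_s)$ and $M(z|x_s)$. Hence $|\kappa_t(z)|\le\operatorname{osc}_{x_s}(z)$.

Lemma 2(a) also gives $\operatorname{osc}_{x_{s'}}(\xi_t)\le\gamma\eta$. If $s'$ and $s''$ are both entered over $e$, their points lie in $F_e(\Omega_i)$, so $\operatorname{osc}_{x_{s'}}(x_{s''}-x_{s'})\le\rho-1$. The problem is feasible, and Step 4 succeeds.

*Proof of (i).* We now assume only that the algorithm reaches Step 5. The computed norms satisfy the bounds in Lemma 5 with $a=\gamma(1+r)^2$, $b=2$ and $c=2\gamma\eta=\gamma r^2$. Since $r\le1/10$,
$$c+\frac{ar}{1-br}=\gamma r\Big(r+\frac{(1+r)^2}{1-2r}\Big)\le\gamma r(1+7r)\le\delta r.$$

*Proof of (ii).* Each $K'_q$ is solid and has a compact base in $\{w_q=1\}$, so it is a cone. Fix $e:i\to j$. Every state $s$ over $i$ has a transition over $e$, and $F_e(K'_i\setminus\{0\})$ is the convex hull of the sets $F_e(C_s\setminus\{0\})$. By (i), it lies in $\operatorname{int}K'_j$.

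Take points $y',y''$ in two of these sets, and let $s',s''$ be the corresponding target states. Put
$$\mu=\frac{2(\rho-1)}r=\frac{80\gamma}{\varepsilon(1-\gamma)^2}.$$
Then $\|x_{s''}-x_{s'}\|_{s'}\le\mu r$. Since $C_{s'}$ and $C_{s''}$ are contained in $K'_j$, three applications of (1) give, in the order of $K'_j$,
$$y''\le(1+\delta)x_{s''}\le(1+\delta)(1+\mu)x_{s'}\le\frac{(1+\delta)(1+\mu)}{1-\delta}\,y'.$$
The inequality between $y''$ and $y'$ extends to convex combinations, and it also holds with the two points exchanged. This proves (8).

*Running time.* In version (a), the norm problem has size $L^{O(1)}(n/h)^{O(n)}$ with $h=\varepsilon^2(1-\gamma)^2/1600$. Proposition 9 and Lemma 10(a) give the stated bound.

In version (b), the word net has at most $|Q|\nu^k$ states, where $k$ depends only on $\gamma$ and $\varepsilon$. By Lemma 10(b), the time is $(kL\nu^kn^g)^{O(1)}$ with $g=O(\varepsilon^{-1}\log2\nu)$. Since $n\le L$, this is at most $L^{c\log2\nu}$. $\square$

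For $\varepsilon=(1-\gamma)/2$, the bound (8) is $O(\gamma)$ when $\gamma\le1/2$, and $O(\log\frac1{1-\gamma})$ when $\gamma\ge1/2$. It is thus at most an absolute constant times the prescribed diameter $\log\rho(\gamma)$. For a one-state automaton, part (ii) supplies the common contracting cone sought by Forni et al., without their assumptions on the matrices.

**Corollary 12.** *If $\mathcal G$ is known to carry a $\gamma$-contracting family, then $\hat\gamma$ can be computed to within $\varepsilon$ in either of the running times of Theorem 11, with $n^2$ in place of $n$.*

*Proof.* Take $r=\eta=\varepsilon/10$ and build an $\eta$-accurate net. Let $\gamma'$ be the largest exponential growth rate of the products of the maps $\Lambda^2A_e/c_t^2$ along its paths.

By Lemma 2(a), $A_ex_s$ lies between $(1+\eta)^{-1}c_tx_{s'}$ and $(1+\eta)c_tx_{s'}$. Along a path of length $N$, the product of the $c_t$ is therefore within a factor $(1+\eta)^N$ of $w(A_px_s)$. By (4), $\gamma'$ is within a factor $(1+\eta)^2$ of $\hat\gamma<1$. Hence $|\gamma'-\hat\gamma|\le3r$.

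Apply Lemma 10 to the maps $\Lambda^2A_e/(\alpha c_t^2)$, with zero forms and empty lists, for $\alpha=r,2r,\dots$. The problem is feasible when $\alpha>\gamma'$: take as norm the supremum of the Euclidean norms of all future images. Success implies $\gamma'\le(1+r)\alpha$. The first successful $\alpha$ is thus within $2r$ of $\gamma'$, and within $5r<\varepsilon$ of $\hat\gamma$. $\square$

### 5.5 Scope of the guarantees

If no bound on the running time is required, the refinement can be avoided.

**Proposition 13.** *For the inputs of Theorem 11, one can in finite time either certify that $\mathcal G$ carries no $\gamma$-contracting family, or find a polyhedral $\delta$-contracting family, with algebraic generators, on $\mathcal G$ itself.*

*Proof.* Choose a rational $\beta\in(1,2]$ with $\beta^2\rho\le\rho(\delta)$, and put $\theta=(\beta-1)/(4\rho^2)$. Suppose that $(K_q)$ is $\gamma$-contracting, and fix $e:i\to j$.

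For $x,y\in F_e(K_i\setminus\{0\})$, the number $a=m(y|x)$ lies in $[1/\rho,1]$, and $ax\le y\le\rho ax$. By (2), the three vectors
$$x,\qquad y-ax/\beta,\qquad\beta\rho ax-y$$
lie between $2\theta v_e$ and $v_e/(2\theta)$. They are therefore interior to $J_e=\{z:\theta v_e\le z\le v_e/\theta\}$.

Take an Auerbach basis for $\|\cdot\|_{v_e}$, and the grid of mesh $\theta/n$ in this basis. Every vertex of a cell meeting $J_e$ is within $\theta$ of $J_e$, and so belongs to $K_j$. There are at most $(2n/\theta^2+3)^n$ such vertices.

Let $\tilde K_j\subseteq K_j$ be generated by these vertices, for all $e$ entering $j$. It contains each such $J_e$. The family $(\tilde K_q)$ is thus contracting, with diameters at most $\log(\beta^2\rho)$.

The existence of a $\delta$-contracting family with at most this many generators is a first-order sentence over the reals. Tarski's procedure decides it, and yields an algebraic witness when it is true. If it is false, no $\gamma$-contracting family exists. $\square$

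The loss $\varepsilon$ cannot be removed for polyhedral cones, even under the assumptions of Forni et al.

**Example 14.** Let $A=\operatorname{diag}(1,\gamma T)$, where $T$ is the planar rotation by $\arccos(3/5)$, which has infinite order. The circular cone $K$ around the first axis is $\gamma$-contracting for $A$. The only nontrivial invariant subspaces of $A$ are this axis and the orthogonal plane.

Take $v\in\operatorname{int}K$ off the axis, and a linear form $f$ that is positive on $K\setminus\{0\}$ and not identically zero on the plane. Let $A'$ be a nonsingular rational matrix close to $x\mapsto f(x)v$. Then $\{A,A'\}$ has no nontrivial common invariant subspace, and $K$ is $\gamma$-contracting for both matrices.

Any finite automaton for arbitrary switching contains a cycle whose product is $A^k$ for some $k\ge1$. Suppose that it carries a polyhedral $\gamma$-contracting family. The cone at the base of this cycle contains a vector $o$ of the axis in its interior. By Theorem 1, $T^k$ is nonexpansive for the polygonal norm $\operatorname{osc}_o$ on the plane. This is impossible, because the powers of $T^k$ are dense among the rotations.

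Finally, the two regimes of Theorem 11 cannot be merged into one polynomial bound unless $\mathrm P=\mathrm{NP}$. The proof uses the reduction of Tsitsiklis and Blondel (1997).

**Proposition 15.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $L$ and $1/(1-\gamma)$, with $n$ part of the input, distinguishes triples of matrices with a common $\gamma$-contracting cone from triples with no common contracting cone.*

*Proof.* Given a CNF formula with $v$ variables and $c\ge2$ clauses, build a graph with a root and nodes $(j,l,f)$, where $j$ is a clause, $1\le l\le v$ and $f\in\{0,1\}$. Reading a bit at the root leads to level $l=1$ for all clauses at once. Each further bit increases $l$, and $f$ records whether the bits read so far satisfy clause $j$. From $(j,v,1)$ either bit returns to the root, while $(j,v,0)$ has no successor.

Let $M_0,M_1$ be the transition matrices of the two bits, and let $J$ be their joint spectral radius. Every cycle passes through the root, and each return takes $v+1$ steps. The number of return paths that read an assignment is the number of clauses it satisfies. So $J^{v+1}$ is the largest number of simultaneously satisfiable clauses.

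Put $\gamma=1-1/(3c(v+1))$, and choose a rational $a$ of polynomial size between $\gamma c^{1/(v+1)}$ and $c^{1/(v+1)}$. Then $J/a<\gamma$ if the formula is unsatisfiable, and $J/a\ge1$ otherwise. Consider
$$\operatorname{diag}(1,M_0/a),\qquad\operatorname{diag}(1,M_1/a),\qquad\operatorname{diag}(1,0).$$

If $J/a<\gamma$, some norm satisfies $\|M_\sigma/a\|\le\gamma$ for both bits, and the cone over its unit ball is $\gamma$-contracting by (1).

Conversely, suppose that a common contracting cone exists. The third matrix forces it, up to sign, to have a compact section at $x_1=1$ with $(1,0)$ in its relative interior. Both maps $M_\sigma/a$ send this section into its interior. Hence $J/a<1$, and the formula is unsatisfiable. $\square$

## 6. Conclusions and open questions

Once a contraction ratio is prescribed, path-complete positivity of rational systems on strongly connected automata can be tested without nonsingularity or irreducibility, and in polynomial time in the two regimes of Theorem 11. The freedom to refine the automaton is useful even when a common cone exists. It reduces the search for cones to a search for norms, and it brings the certified ratio arbitrarily close to the joint projective radius.

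Two questions remain open here. The first is whether the ratio $(1+\varepsilon)\gamma$ can be reached on the original automaton in polynomial time in fixed dimension. The second is whether the construction extends to $p$-dominant systems, where the remembered direction would be replaced by a $p$-dimensional subspace.
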